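# On the Exact Performance Limit of Distributed Stochastic Optimization at Finite Data Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion, exact diffusion and gradient tracking have been compared in detail under noisy gradients. Such comparisons do not determine the smallest mean-square deviation (MSD) that a network can attain, or whether bias-correction attains it.

This work answers both questions in high dimension, for quadratic costs with randomly oriented Hessians, gradient noise and drifting minimizers. The agents may compute and encode anything, subject only to their data rates. For every graph, every choice of Hessian spectra and every schedule of rates, we find the exact optimal learning curve, and one quantized bias-corrected recursion attains it at all agents and all times. In steady state the topology enters only through hop distances, and a rate of $R$ bits per coordinate costs exactly as much as $1/(4^R-1)$ additional hops. The same curve gives the exact exponent at which the worst-case error over all smooth strongly convex costs decays with the number of scheduled bits.

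## I. Introduction

Let $K\ge2$ agents on a connected undirected graph track

$$
w_i^\star=\arg\min_{w\in\mathbb R^M}\sum_{k=1}^K J_{k,i}(w),\qquad J_{k,i}(w)=\mathbb E\,Q_k(w;x_{k,i}), \tag{1}
$$

where $x_{k,i}$ is the data received by agent $k$ at iteration $i$. Each cost is $\nu$-strongly convex with a $\delta$-Lipschitz gradient, and $\kappa=\delta/\nu$.

In diffusion [2], an agent takes a stochastic gradient step and averages the result with its neighbors. This is biased when the local minimizers differ, and exact diffusion removes the bias with a correction step. Yuan, Alghunaim, Ying and Sayed [1] asked whether the correction pays off under noise. For stationary data, they bounded the steady-state MSD of exact diffusion by

$$
O\Big(\frac{\mu\sigma^2}{K\nu}+\frac{\kappa^2\mu^2\sigma^2}{1-\lambda}\Big), \tag{2}
$$

where $\mu$ is the step-size, $\sigma^2$ the noise variance and $1-\lambda$ the spectral gap. Their bound for diffusion has a further term proportional to the heterogeneity $b^2=\frac1K\sum_k\|\nabla J_k(w^\star)\|^2$. They concluded that each method is preferable on some networks.

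Behind this comparison lies a more basic question: how much of the loss due to topology and heterogeneity is unavoidable? The question requires a limit on the messages, since an agent could otherwise transmit its entire cost function. We impose such a limit and place no restriction on the computations.

### A. Main Results

Theorem 1 gives the smallest MSD of every agent at every iteration, over all strategies, for the quadratic model of Sec. II. Theorem 2 evaluates it in steady state. When the agents are statistically identical and each issues $RM$ bits per iteration, the network average is

$$
\boxed{\ \mathrm{MSD}^\star=\Delta_\star^2\left[\frac{\sqrt{1+4\sigma^2/\Delta^2}-1}{2}+\Big(1-\frac\gamma K\Big)\left(\frac1\gamma\Big(\bar d+\frac1{4^R-1}\Big)-1\right)\right].\ } \tag{3}
$$

Here $\Delta^2$ and $\Delta_\star^2$ are the mean-square drifts per iteration of a local gradient and of $w_i^\star$. The number $\bar d$ is the mean hop distance between distinct agents, and $\gamma\in(0,1]$ is computed from $K$ and the Hessian spectrum.

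The first term of (3) is the centralized optimum, and the second is the exact cost of decentralization. That cost does not depend on the gradient noise, on the initial heterogeneity or on the spectral gap. Topology and data rate combine into a single effective delay, listed in Table I. The optimum is attained by a bias-corrected recursion.

**Table I.** The effective delay in (3), with $\tau=1/(4^R-1)$.

| Network | Order of $1/(1-\lambda)$ | Effective delay |
|---|---|---|
| Fully connected | $1$ | $1+\tau$ |
| Square grid | $K$ | $2\sqrt K/3+\tau$ |
| Cycle ($K$ odd) | $K^2$ | $(K+1)/4+\tau$ |
| Line | $K^2$ | $(K+1)/3+\tau$ |

The quadratic model also contains a worst case for general costs. Theorem 3 shows that the minimax squared error for smooth strongly convex costs, after $BM$ broadcast bits, is $\Theta(4^{-B/n})$, where

$$
n=\frac12\left(K+\sqrt{K^2+(K-1)\frac{(\kappa-1)^2}{\kappa}}\right). \tag{4}
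$$

Thus accuracy $\epsilon$ costs $\frac n2M\log_2(1/\epsilon)+O(M)$ bits, with implied constants depending on $K,\nu,\delta$. For two agents that each send $RM$ bits per iteration, the optimal convergence factor is exactly

$$
\varrho(R)=4^{-R}+(1-4^{-R})\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2. \tag{5}
$$

All results let $M\to\infty$ first, with the number of iterations and the rate schedule fixed. They therefore describe the regime in which the agents cannot afford to exchange Hessians. The drifts of different agents are independent. On incomplete graphs, relayed bits are not charged. Charging them leaves the lower bound valid, and Sec. V-B gives the corresponding upper bound.

### B. Related Work

The analysis in [1] has been sharpened and extended to other methods [3]–[5], and nearly optimal accelerated stochastic methods are known [6], [7]. The standard lower bounds restrict the iterates to a linear span [8]–[10] or limit the number of oracle calls [11]. Arjevani and Shamir [8] removed the structural assumption for one round and asked for a multi-round result. He, Huang and Yuan [10] obtained the order $K+\sqrt{K\kappa}$ of (4) for linear-span methods with unbiased compressors. A limit on all decentralized strategies for decision-making appears in [12].

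The study of bit complexity began with Tsitsiklis and Luo [13]; see also [14], [15]. Alistarh and Korhonen [16] proved unconditional multi-agent bounds and left the dependence on $\kappa$ open. Theorem 3 answers this question and that of [8] for scheduled broadcast strategies. For a single worker, Lin, Kostina and Hassibi [17] found the optimal factor within a class of quantized gradient methods.

Several tools below are borrowed:

- The entropy-power recursion and the factor $1/(4^R-1)$ come from rate-limited tracking of a single source [18], [19].
- Without quantization, our recursion is a form of expectation propagation [20]. Its parameters solve the subordination equations of free probability [21].
- The quantizer is a spherical code [22] applied to differences, as in [23].
- Lemma 4 is a variant of known measure decompositions [24].

The main new step is Lemma 5. It shows that, under an arbitrary interactive strategy, each agent faces a Gaussian tracking problem whose input is the information delivered by the others.

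**Notation.** We write $\mathsf G(a)=\mathcal N(0,\frac aMI_M)$, so that a $\mathsf G(a)$ vector has mean-square norm $a$. The relation $X\approx Y$ means $\mathbb E\|X-Y\|^2\to0$ as $M\to\infty$. Constants in $O(\cdot)$ do not depend on $M$. Entropies are in nats.

## II. Model and Bias-Corrected Strategy

### A. Admissible Strategies

**Assumption 1 (Costs).** The losses are $Q_k(w;x)=\frac12w^{\mathsf T}H_kw-x^{\mathsf T}w$ with $H_k=O_k\Lambda_kO_k^{\mathsf T}$. The $O_k$ are independent and Haar distributed on $SO(M)$. Each $\Lambda_k$ is deterministic and diagonal with entries in $[\nu,\delta]$, and their empirical distribution converges weakly to a law $\pi_k$. Agent $k$ knows $H_k$. ∎

**Assumption 2 (Drift and gradient noise).** The data are $x_{k,i}=\theta_{k,i}+s_{k,i}$, where $\theta_{k,i}=\theta_{k,i-1}+\zeta_{k,i}$. The vectors $\theta_{k,0}\sim\mathsf G(P_{k,0})$, $\zeta_{k,i}\sim\mathsf G(\Delta_k^2)$ and $s_{k,i}\sim\mathsf G(\sigma_k^2)$ are independent of each other and of the Hessians. ∎

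The expectation in (1) is over $s_{k,i}$, so $w_i^\star=H^{-1}\sum_k\theta_{k,i}$ with $H=\sum_kH_k$.

At iteration $i\ge1$, agent $k$ issues a message $m_{k,i}$ that takes at most $2^{R_{k,i}M}$ values, where $0\le R_{k,i}<\infty$. Messages travel one hop per iteration. With $d_{k\ell}$ denoting hop distance, the *view* of agent $k$ at the end of iteration $i$ is

$$
\mathcal V_{k,i}=\{m_{k,j}:j\le i\}\cup\{m_{\ell,j}:\ell\ne k,\ j\le i+1-d_{k\ell}\}. \tag{6}
$$

A *strategy* lets $m_{k,i}$ be any measurable function of $(H_k,x_{k,1},\dots,x_{k,i},\mathcal V_{k,i-1})$. The estimate $w_{k,i}$ may also use $\mathcal V_{k,i}$. Private and shared randomness are allowed. Finite-precision implementations of diffusion, exact diffusion and gradient tracking are all strategies. We put $p_{k,i}=1-4^{-R_{k,i}}$.

### B. Bias-Corrected Recursions

Each agent runs a Kalman filter on its own data, starting from $\hat\theta_{k,0}=0$ and with the convention $0/0=0$:

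$$
\begin{aligned}
\hat\theta_{k,i}&=\hat\theta_{k,i-1}+\mu_{k,i}(x_{k,i}-\hat\theta_{k,i-1}),\\
\mu_{k,i}&=\frac{P_{k,i-1}+\Delta_k^2}{P_{k,i-1}+\Delta_k^2+\sigma_k^2},\qquad P_{k,i}=(1-\mu_{k,i})(P_{k,i-1}+\Delta_k^2).
\end{aligned} \tag{7}
$$

The error $\theta_{k,i}-\hat\theta_{k,i}\sim\mathsf G(P_{k,i})$ is independent of the data up to time $i$. The increment $v_{k,i}=\hat\theta_{k,i}-\hat\theta_{k,i-1}$ is independent of the earlier data and has law $\mathsf G(\alpha_{k,i})$, where $\alpha_{k,i}=P_{k,i-1}+\Delta_k^2-P_{k,i}$. We set $\Theta_{k,i}=\sum_{j\le i}\alpha_{k,j}$ and denote the centralized estimate by $\hat w_i=H^{-1}\sum_k\hat\theta_{k,i}$.

Next choose $h_1,\dots,h_K>0$ such that

$$
\int\frac{\pi_k(dt)}{t+\omega_k}=\frac1\Omega\quad\text{for all }k,\qquad \Omega=\sum_\ell h_\ell,\quad\omega_k=\Omega-h_k. \tag{8}
$$

Define

$$
T_k=\Omega(H_k+\omega_kI)^{-1}-I,\quad q_k^2=\lim_{M\to\infty}\frac{\operatorname{Tr}T_k^2}M,\quad \chi_k=\frac{q_k^2}{1+q_k^2},\quad\chi=\sum_k\chi_k. \tag{9}
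$$

Condition (8) says that $\operatorname{Tr}T_k/M\to0$.

**Lemma 1 (Parameters).** System (8) has a unique positive solution, and

$$
q_k^2\sum_{\ell\ne k}h_\ell<h_k\quad\text{for all }k,\qquad \chi<1. \tag{10}
$$

**Proof.** Let $G_k(\omega)=\int(t+\omega)^{-1}\pi_k(dt)$ and $F_k(\omega)=1/G_k(\omega)-\omega\in[\nu,\delta]$. System (8) reads $h_k=F_k(\sum_{\ell\ne k}h_\ell)$, so Brouwer's theorem gives a solution.

Since $G_k^2\le-G_k'<G_k/\omega$, we have $0\le F_k'<F_k/\omega$. If two solutions had $t=\max_kh_k'/h_k>1$, then $h_k'\le F_k(t\omega_k)<th_k$ for every $k$, a contradiction. Finally, $q_k^2=F_k'(\omega_k)<h_k/\omega_k$, which is equivalent to $\chi_k<h_k/\Omega$. ∎

The quantizer $\mathcal C$ of rate $R>0$ draws $\lfloor2^{RM}/(M^2+1)\rfloor$ independent uniform unit vectors from fresh shared randomness. Given $r$, it selects the vector $c^*$ best aligned with $r$ and the gain $\rho=\min\{M,\lfloor M\|r\|\rfloor/M\}$. Its output is $\mathcal C(r)=\beta_M\rho\,c^*$, where $\beta_M$ is the mean cosine between $c^*$ and $r$. At rate zero, $\mathcal C=0$.

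A spherical cap with cosine $t>0$ has measure $(1-t^2)^{M/2+o(M)}$, so $\beta_M^2\to p=1-4^{-R}$. By symmetry, with $p'=\beta_M^2\rho/\|r\|$,

$$
\mathbb E\,\mathcal C(r)=p'r,\qquad\|\mathcal C(r)\|^2\le p'\|r\|^2,\qquad|p-p'|\,\|r\|\le o(1)(1+\|r\|^2). \tag{11}
$$

The proposed recursions start from zero and use the quantizer of rate $R_{k,i}$:

$$
\psi_{k,i}=(H_k+\omega_kI)^{-1}(\hat\theta_{k,i}+\phi_{k,i-1}),\qquad\textbf{(Adapt)} \tag{12}
$$

$$
y_{k,i}=y_{k,i-1}+\mathcal C(\Omega\psi_{k,i}-\phi_{k,i-1}-y_{k,i-1}),\qquad\textbf{(Correct)} \tag{13}
$$

$$
\phi_{k,i}=\sum_{\ell\ne k}y_{\ell,\,i+1-d_{k\ell}}.\qquad\textbf{(Combine)} \tag{14}
$$

The message $m_{k,i}$ is the quantizer index in (13), and the estimate is

$$
w_{k,i}=(H_k+\omega_kI)^{-1}(\hat\theta_{k,i}+\phi_{k,i}). \tag{15}
$$

Step (13) moves $y_k$ toward $T_k\phi_k+(I+T_k)\hat\theta_k$. The next lemma shows that the fixed point has no bias.

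**Lemma 2 (Optimality condition).** Suppose that

$$
y_k=T_k\phi_k+(I+T_k)\hat\theta_{k,i}+\varepsilon_k,\qquad\phi_k=\sum_{\ell\ne k}y_\ell. \tag{16}
$$

Then $\Omega^{-1}\sum_\ell y_\ell$ and every $\Omega^{-1}(I+T_k)(\hat\theta_{k,i}+\phi_k)$ lie within $O(\max_\ell\|\varepsilon_\ell\|)$ of $\hat w_i$.

**Proof.** Let $w=\Omega^{-1}\sum_\ell y_\ell$. Adding $\phi_k$ to (16) gives $\hat\theta_{k,i}+\phi_k=(H_k+\omega_kI)(w-\varepsilon_k/\Omega)$. Sum over $k$ and use $\sum_k\phi_k=(K-1)\Omega w=\sum_k\omega_kw$. This gives $Hw=\sum_k\hat\theta_{k,i}+O(\max_\ell\|\varepsilon_\ell\|)$, and both claims follow. ∎

## III. Error Dynamics of an Arbitrary Strategy

Fix an iteration $i$ and one strategy for each $M$. Let $Z_k$ collect $O_k$, the data $x_{k,1},\dots,x_{k,i}$ and the private randomness of agent $k$. The $Z_k$ are independent. Conditioning on a set of messages always includes conditioning on the shared randomness. All spaces are standard Borel, and eigenvectors and couplings are selected measurably [25, Cor. 5.22].

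### A. Conditional Structure

Call a set of messages *closed* if it contains $\mathcal V_{\ell,j-1}$ whenever it contains $m_{\ell,j}$. Unions of closed sets are closed. By the triangle inequality, the views are closed, and so are the sets

$$
\mathcal V_{k,j}^-=\mathcal V_{k,j-1}\cup\{m_{k,j}\}.
$$

**Lemma 3 (Conditional independence).** Given a finite closed set, the $Z_k$ are independent. If two such sets $\mathcal S\subset\mathcal S'$ contain the same messages of agent $k$, then $Z_k$ has the same conditional law under both.

**Proof.** Reveal $\mathcal S$ in chronological order, and then $\mathcal S'\setminus\mathcal S$ in chronological order. Given the messages already revealed, the next one is a function of its sender's $Z_\ell$. Conditioning a product law on it changes only the $\ell$-th factor. ∎

**Lemma 4 (Decorrelation).** Let $X$ be a square-integrable random vector and $\eta>0$. There is a discrete function $\Pi$ of $X$, of entropy at most $3\mathbb E\|X\|^2/\eta$, such that $\operatorname{Cov}(X\mid\Pi)\preceq\eta I$.

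**Proof.** Suppose that the covariance on the current cell has top eigenvalue $\lambda>\eta$, with unit eigenvector $f$. Split the cell according to the integer $N$ nearest to $f^{\mathsf T}(X-\bar X)/\sqrt\lambda$, where $\bar X$ is the mean on the cell. Repeat on the new cells.

On each new cell the variance of $f^{\mathsf T}X$ is at most $\lambda/4$. A split therefore lowers the average trace of the covariance by at least $3\eta/4$, so the expected number of splits is at most $4\mathbb E\|X\|^2/(3\eta)$. Since $\mathbb E|N|\le3/2$, comparison with the law $2^{-|N|}/3$ bounds the entropy of a split by $\ln3+\frac32\ln2<\frac94$. The chain rule completes the proof. ∎

### B. Gaussian Error Dynamics

For the analysis we *extend* the strategy. We give the agents more private randomness, append a symbol to each message up to iteration $i$, and replace all later messages. The original estimates $w_{k,i}$ remain computable, and Lemma 3 applies to the extension. For $j>i$ we freeze the data by setting $v_{k,j}=0$ and $\alpha_{k,j}=0$, so that $\hat\theta_{k,j}=\hat\theta_{k,i}$ and $\Theta_{k,j}=\Theta_{k,i}$. Let $\eta=M^{-3/4}$.

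**Lemma 5 (Error dynamics).** There are an extension and vectors $g_{k,j}$ with the following properties. Define

$$
u_{k,j}=\sum_{\ell\ne k}\xi_{\ell,\,j-d_{k\ell}},\qquad a_{k,j}=q_k^2\|u_{k,j}\|^2+(1+q_k^2)\alpha_{k,j}, \tag{17}
$$

$$
r_{k,j}=r_{k,j-1}^++\sqrt{a_{k,j}}\,g_{k,j},\qquad\xi_{k,j}=\mathbb E[r_{k,j}\mid\mathcal V_{k,j}^-],\qquad r_{k,j}^+=r_{k,j}-\xi_{k,j}, \tag{18}
$$

with all variables zero for $j\le0$. Then:

- **(a)** $g_{k,j}$ is a function of $(Z_k,\mathcal V_{k,j-1})$. It has law $\mathsf G(1)$ and is independent of $(\mathcal V_{k,j-1},g_{k,1},\dots,g_{k,j-1})$.
- **(b)** $\sqrt{a_{k,j}}\,g_{k,j}\approx T_ku_{k,j}+(I+T_k)v_{k,j}$.
- **(c)** For $j\le i$ and each value of $\mathcal V_{k,j-1}$, the entropy of $m_{k,j}$ is at most $R_{k,j}M\ln2+3\mathbb E[\|r_{k,j}\|^2\mid\mathcal V_{k,j-1}]/\eta$. For $j>i$, $r_{k,j}^+=0$.
- **(d)** If $\mathcal S$ is finite and closed and $m_{\ell,j}\notin\mathcal S$, then $\mathbb E[\xi_{\ell,j}\mid\mathcal S,(Z_k)_{k\ne\ell}]=0$.
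- **(e)** Every moment of $a_{k,j}$, $\|r_{k,j}\|$ and $\|\xi_{k,j}\|$ is bounded in $M$.

**Proof.** See Appendix A. ∎

The vector $r_{k,j}$ is what agent $k$ still has to report, and $\xi_{k,j}$ is the part that its message delivers. Define

$$
\bar y_{k,j}=\sum_{t\le j}\xi_{k,t},\qquad\bar\phi_{k,j}=\sum_{\ell\ne k}\bar y_{\ell,\,j+1-d_{k\ell}},\qquad E_{k,j}=\mathbb E\|\bar y_{k,j}\|^2.
$$

Summing (b) over time gives

$$
\bar y_{k,j}+r_{k,j}^+\approx T_k\bar\phi_{k,j-1}+(I+T_k)\hat\theta_{k,j}. \tag{19}
$$

If $(k,t)\ne(\ell,j)$ and $t\le j$, then $m_{\ell,j}\notin\mathcal V_{k,t}^-$. By (d), distinct $\xi$'s are therefore orthogonal in $L^2$. Together with (a), this yields the exact identities

$$
A_{k,j}:=\sum_{t\le j}\mathbb Ea_{k,t}=(1+q_k^2)\Theta_{k,j}+q_k^2\sum_{\ell\ne k}E_{\ell,\,j-d_{k\ell}},\qquad\mathbb E\|r_{k,j}^+\|^2=A_{k,j}-E_{k,j}. \tag{20}
$$

For a vector $X$ with differential entropy $\mathsf h(X)$, let $\mathsf N(X)=\frac M{2\pi e}e^{2\mathsf h(X)/M}$, with $\mathsf N(X)=0$ if $X$ has no density. We use three standard facts [26]:

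- $\mathsf N(X)\le\mathbb E\|X\|^2$, with equality for the laws $\mathsf G(a)$.
- $\mathsf N(X+Y)\ge\mathsf N(X)+\mathsf N(Y)$ for independent $X,Y$.
- Conditioning on a discrete variable lowers the average of $\mathsf h(X)$ by at most the entropy of that variable.

Let $N_{k,j}$ be the expectation of $\mathsf N$ evaluated at the conditional law of $r_{k,j}^+$ given $\mathcal V_{k,j}^-$.

**Lemma 6 (Entropy bound).** For $1\le j\le i$,

$$
\mathbb E\|r_{k,j}^+\|^2\ \ge\ N_{k,j}\ \ge\ (1-p_{k,j})(N_{k,j-1}+\mathbb Ea_{k,j})-o(1). \tag{21}
$$

**Proof.** The first fact gives the left inequality. For the right one, condition on $\mathcal V_{k,j-1}$, and let $\mathsf N_0$ and $S_0\ge\mathsf N_0$ be the entropy power and mean-square norm of $r_{k,j}$ under this conditioning.

By Lemma 3, $r_{k,j-1}^+$ has the same law here as given $\mathcal V_{k,j-1}^-$. Property (a) and the second fact then give $\mathbb E\mathsf N_0\ge N_{k,j-1}+\mathbb Ea_{k,j}$. The third fact, Jensen's inequality and (c) give

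$$
N_{k,j}\ge4^{-R_{k,j}}\,\mathbb E\big[\mathsf N_0e^{-6S_0/(\eta M)}\big]\ge4^{-R_{k,j}}\,\mathbb E\mathsf N_0-\frac{6\,\mathbb ES_0^2}{\eta M}.
$$

The last term vanishes by (e). ∎

## IV. Optimal Learning Curve

Define

$$
e_{k,i}^\star=\Theta_{k,i}+\frac{\chi_k}{1-\chi}\sum_\ell\Theta_{\ell,i},\quad\text{which solves}\quad e_{k,i}^\star=(1+q_k^2)\Theta_{k,i}+q_k^2\sum_{\ell\ne k}e_{\ell,i}^\star. \tag{22}
$$

With $e_{k,i}=0$ for $i\le0$, also define the scalar recursion

$$
e_{k,i}=(1-p_{k,i})\,e_{k,i-1}+p_{k,i}\Big[(1+q_k^2)\Theta_{k,i}+q_k^2\sum_{\ell\ne k}e_{\ell,\,i-d_{k\ell}}\Big]. \tag{23}
$$

**Theorem 1 (Optimal learning curve).** Under Assumptions 1–2, for every connected graph, every schedule of rates, every agent $k$ and every $i\ge1$,

$$
\lim_{M\to\infty}\ \inf_{\text{strategies}}\mathbb E\|w_i^\star-w_{k,i}\|^2
=\frac1{\Omega^2}\left[\frac{\sum_\ell P_{\ell,i}}{1-\chi}+(1+q_k^2)\sum_{\ell\ne k}\big(e_{\ell,i}^\star-e_{\ell,\,i+1-d_{k\ell}}\big)\right]. \tag{24}
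$$

Recursions (12)–(15) attain this limit for all $k$ and $i$ simultaneously.

**Proof.** See Appendix B. ∎

**Remark 1 (Bits and erasures).** In (23), $p=1$ corresponds to an unquantized message and $p=0$ to silence. Averaging over independent erasures reproduces the recursion. A message of $R$ bits per coordinate is thus worth exactly as much as an unquantized one that is lost with probability $4^{-R}$. ∎

**Remark 2 (No transient trade-off).** The same strategy is optimal at every iteration. An agent gains nothing by spending early bits on a description of its Hessian for later use. ∎

## V. Mean-Square Deviation Expression

Let $R_{k,i}=R_k>0$ and $\Delta_k>0$. The Kalman errors converge to $P_k=\frac12\big(\sqrt{\Delta_k^4+4\Delta_k^2\sigma_k^2}-\Delta_k^2\big)$. Define

$$
f_k=\Delta_k^2+\frac{\chi_k}{1-\chi}\sum_\ell\Delta_\ell^2,\qquad L_k=\sum_{\ell\ne k}f_\ell\Big(d_{k\ell}+\frac1{4^{R_\ell}-1}\Big). \tag{25}
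$$

**Theorem 2 (Optimal MSD).** As $i\to\infty$, expression (24) converges to

$$
\mathrm{MSD}_k^\star=\frac1{\Omega^2}\left[\frac{\sum_\ell(P_\ell+\chi_\ell L_\ell)}{1-\chi}+L_k-(1+q_k^2)\sum_{\ell\ne k}f_\ell\right]. \tag{26}
$$

If $\pi_k,\Delta_k,\sigma_k,R_k$ do not depend on $k$, then the average of (26) is (3), with

$$
\gamma=1-(K-1)q^2,\qquad\Delta_\star^2=\lim_{M\to\infty}\mathbb E\|w_i^\star-w_{i-1}^\star\|^2=\frac{K\Delta^2}{\Omega^2(1-\chi)}.
$$

**Proof.** See Appendix C. ∎

### A. Well-connected Network

On the complete graph $\bar d=1$. If each $H_k$ is a multiple of the identity, then $T_k=0$ and step (13) simply encodes the local estimate. No correction takes place, and the cost of decentralization vanishes as $R\to\infty$.

If the common spectrum is not a point mass, then $\gamma<1$. Each message forces the other agents to issue corrections of relative energy $1-\gamma$, and these force further corrections. The factor $1/\gamma$ in (3) is the sum of this series. Even a fully connected network then stays strictly above the centralized MSD as $R\to\infty$.

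### B. Sparsely-connected Network

On a sparse graph, $\bar d$ dominates the effective delay. One bit per coordinate adds a third of a hop, and two bits add a fifteenth.

Suppose now that relaying is charged, so that each agent may broadcast only $RM$ bits per iteration to its neighbors in total. Every such scheme is a strategy in our sense, so (24) at rate $R$ remains a lower bound. Conversely, our recursions at rate $R/K$ fit the budget: at iteration $i$, agent $k$ sends its own message and forwards $m_{\ell,\,i-d_{k\ell}}$ for each $\ell\ne k$.

The optimal effective delay therefore lies between $\bar d+1/(4^R-1)$ and $\bar d+1/(4^{R/K}-1)$. These values agree as $R\to\infty$. On lines and cycles both are $\Theta(K)$ for every $R\ge1$.

## VI. General Smooth Strongly Convex Costs

Take the complete graph and $\kappa>1$. Let agent $k$ know a static cost $J_k$ that is $\nu$-strongly convex, has a $\delta$-Lipschitz gradient and satisfies $\|\nabla J_k(0)\|\le1$. For a schedule $\mathsf R=(R_{k,j})_{j\le i}$, define

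$$
\mathcal E(\mathsf R)=\limsup_{M\to\infty}\ \inf_{\text{strategies}}\ \sup_{J_1,\dots,J_K}\ \frac1K\sum_k\mathbb E\|w^\star-w_{k,i}\|^2.
$$

The schedule may be drawn from a finite list using the shared randomness.

**Theorem 3 (Exact worst-case exponents).** There are $c_1,c_2>0$, depending only on $K,\nu,\delta$, with the following properties.

- **(a)** For every $B>0$, the infimum of $\mathcal E(\mathsf R)$ over finite schedules with $\sum_{k,j}R_{k,j}\le B$ lies between $c_14^{-B/n}$ and $c_24^{-B/n}$, with $n$ given by (4).
- **(b)** If $K=2$ and all rates equal $R$, then $c_1\varrho(R)^i\le\mathcal E(\mathsf R)\le c_2\varrho(R)^i$, with $\varrho$ given by (5).

The lower bounds also hold with $\liminf$ in place of $\limsup$.

**Proof.** See Appendix D. ∎

## Appendix A: Proof of Lemma 5

We use the transport inequality on $SO(M)$, $M\ge3$. If a law has relative entropy $D$ with respect to Haar measure, then a sample $O$ from it can be coupled with a Haar matrix $O'$ so that

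$$
\mathbb E\|O-O'\|_F^2\le C_0D/M, \tag{27}
$$

where $C_0$ is absolute. This is Talagrand's inequality under positive Ricci curvature [25, Ch. 22], [27]; the Ricci curvature of $SO(M)$ is $(M-2)/4$.

We construct the extension by induction on $j$. Step $j$ uses fresh private randomness and no data after time $j$. Along with (a)–(e), we maintain

$$
\operatorname{Cov}(r_{k,j}^+\mid\mathcal V_{k,j}^-)\preceq\eta I,\qquad I(O_k;Y_{k,j})=O(M\ln M), \tag{28}
$$

where $Y_{k,j}=(\mathcal V_{k,j}^-,g_{k,1},\dots,g_{k,j})$ and $I(\cdot\,;\cdot)$ is mutual information. We also maintain

$$
\mathbb E[\xi_{k,j}\xi_{k,j}^{\mathsf T}\mid\mathcal V_{k,j-1}]\preceq(\eta+a_{k,j}/M)I. \tag{29}
$$

All of these are trivial for $j\le0$. Assume that they hold before time $j$. Fix $k$, and drop the subscripts on $T,q,u,v,\alpha,a$.

*Step 1: The new input has no preferred direction.* Let $\ell\ne k$ and $t=j-d_{k\ell}$. The message $m_{\ell,t}$ is not in $\mathcal V_{k,j-1}^-$. By Lemma 3, bound (29) for $\xi_{\ell,t}$ therefore also holds given $\mathcal V_{\ell,t-1}\cup\mathcal V_{k,j-1}^-$.

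The vector $v\sim\mathsf G(\alpha)$ is independent of everything constructed so far, and $uu^{\mathsf T}$ is at most $K$ times the sum of the outer products of its terms. By the tower property and (e), the matrix

$$
\Sigma=\mathbb E[(u+v)(u+v)^{\mathsf T}\mid\mathcal V_{k,j-1}^-]
$$

satisfies $\mathbb E\|\Sigma\|^2=O(\eta^2)$ in operator norm.

*Step 2: Replacing $T$ by a fresh matrix.* Apply (27) to the conditional law of $O_k$ given $Y_{k,j-1}$. Using private randomness, agent $k$ samples from this coupling a Haar matrix $O'$ that is independent of $Y_{k,j-1}$. Let $T'$ be defined as $T$, with $O'$ in place of $O_k$.

By (28), $\mathbb E\|T-T'\|_F^2=O(\ln M)$. Since $\|T-T'\|_F^2=O(M)$ always, we also have $\mathbb E\|T-T'\|_F^4=O(M\ln M)$.

Given $\mathcal V_{k,j-1}^-$, Lemma 3 shows that the remaining messages of $\mathcal V_{k,j-1}$ are independent of $Z_k$. Hence $u+v$ is conditionally independent of $(T,T')$, and

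$$
\mathbb E\|(T-T')(u+v)\|^2\le\mathbb E\big[\|T-T'\|_F^2\,\|\Sigma\|\big]=O\big(\eta\sqrt{M\ln M}\big)\to0. \tag{30}
$$

For the same reason, $T'$ is independent of $(W,v)$, where $W=(\mathcal V_{k,j-1},g_{k,1},\dots,g_{k,j-1})$.

*Step 3: Gaussian approximation.* For a fixed unit vector $z$, the scalars $z^{\mathsf T}T'z$ and $\|T'z\|^2$ have variance $O(1/M)$, and their means tend to $0$ and $q^2$. Given these scalars, the component of $T'z$ orthogonal to $z$ has a uniform direction. The quadratic Wasserstein distance from $T'z$ to $\mathsf G(q^2)$ therefore tends to zero, and it does not depend on $z$.

Applying this conditionally on $(W,v)$, the agent samples $g'\sim\mathsf G(1)$, independent of $(W,v)$, such that

$$
T'(u+v)\approx q\|u+v\|\,g'\approx q\sqrt{\|u\|^2+\alpha}\;g'.
$$

The second relation holds because $\mathbb E\big|\|u+v\|^2-\|u\|^2-\alpha\big|\to0$.

Given $W$, the vector $q\sqrt{\|u\|^2+\alpha}\,g'+v$ has law $\mathsf G(a)$ exactly. Write it as $\sqrt a\,g''$, taking $g''=g'$ when $a=0$. With a fresh private $g'''\sim\mathsf G(1)$, set

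$$
g_{k,j}=\sqrt{1-1/M}\;g''+M^{-1/2}g'''.
$$

Then (a) holds, and (30) gives (b). The added noise also ensures

$$
I(O_k;g_{k,j}\mid W)\le\mathsf h(g_{k,j})-\mathsf h(M^{-1/2}g''')=\tfrac M2\ln M. \tag{31}
$$

*Step 4: The message.* If $j\le i$, apply Lemma 4 to the law of $r_{k,j}$ given $\mathcal V_{k,j-1}$ and the original message, and append the resulting symbol. If $j>i$, let the message be $r_{k,j}$ itself. This gives (c) and the covariance bound in (28). Property (e) follows from (17), (18) and Jensen's inequality.

Passing from $Y_{k,j-1}$ to $Y_{k,j}$ adds three items:

- The messages of other agents carry no further information about $O_k$, by Lemma 3.
- The vector $g_{k,j}$ contributes at most (31).
- The agent's own message contributes $O(M)$ if $j\le i$. If $j>i$ it contributes nothing, because it is a function of $(W,g_{k,j})$.

The chain rule proves the information bound in (28).

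Finally, by Lemma 3 and (a), $r_{k,j}$ has mean zero and covariance at most $(\eta+a/M)I$ given $\mathcal V_{k,j-1}$. Its conditional expectation $\xi_{k,j}$ inherits both properties, which gives (29). If $m_{k,j}\notin\mathcal S$, then the closed set $\mathcal S$ contains no later message of agent $k$ either. By Lemma 3, conditioning further on $\mathcal S$ and on the other agents' $Z_\ell$ leaves the law of $Z_k$ given $\mathcal V_{k,j-1}$ unchanged. This proves (d). ∎

## Appendix B: Proof of Theorem 1

Apply Lemma 5 to an arbitrary sequence of strategies.

*Step 1: Delivered energy.* Put $E'_{k,j}=A_{k,j}-N_{k,j}$. By (20) and (21), for $j\le i$,

$$
E_{k,j}\le E'_{k,j}\le(1-p_{k,j})E'_{k,j-1}+p_{k,j}A_{k,j}+o(1).
$$

The quantity $A_{k,j}$ is increasing in the earlier values of $E$. Comparison with (23) gives, by induction,

$$
E_{k,j}\le E'_{k,j}\le e_{k,j}+o(1),\qquad j\le i. \tag{32}
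$$

*Step 2: The centralized estimate.* For $j>i$ we have $r_{k,j}^+=0$, so

$$
E_{k,j}=(1+q_k^2)\Theta_{k,i}+q_k^2\sum_{\ell\ne k}E_{\ell,\,j-d_{k\ell}}.
$$

By (10), this delayed recursion contracts in the norm $\max_k|\cdot|/h_k$. By (22), $E_{k,j}\to e_{k,i}^\star$ as $j\to\infty$, uniformly in $M$. Orthogonality then gives $\mathbb E\|\bar y_{\ell,j}-\bar y_{\ell,j-d}\|^2=E_{\ell,j}-E_{\ell,j-d}\to0$ for each fixed $d$.

By (19), the vectors $\bar y_{k,j}$ satisfy (16) with errors that vanish in $L^2$ as $M\to\infty$ and then $j\to\infty$. Writing $\simeq$ for equality in this sense, Lemma 2 gives

$$
\hat w_i\simeq\frac1\Omega\sum_\ell\bar y_{\ell,j}\simeq\frac1\Omega(I+T_k)\Big(\hat\theta_{k,i}+\sum_{\ell\ne k}\bar y_{\ell,j}\Big). \tag{33}
$$

The first relation and (22) imply

$$
\Omega^2\,\mathbb E\|\hat w_i\|^2\to\sum_\ell e_{\ell,i}^\star=\frac{\sum_\ell\Theta_{\ell,i}}{1-\chi}=(1+q_k^2)\Big(\Theta_{k,i}+\sum_{\ell\ne k}e_{\ell,i}^\star\Big). \tag{34}
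$$

We also have $\mathbb E\|\hat w_i\|^2=\frac1M\mathbb E\operatorname{Tr}H^{-2}\sum_\ell\Theta_{\ell,i}$. Taking any data model with $\sum_\ell\Theta_{\ell,i}>0$ shows that

$$
\frac1M\mathbb E\operatorname{Tr}H^{-2}\to\frac1{\Omega^2(1-\chi)}. \tag{35}
$$

*Step 3: Lower bound.* The estimate $w_{k,i}$ is a function of $\mathcal G=(Z_k,\mathcal V_{k,i})$. Condition the last expression in (33) on $\mathcal G$. The $\xi$'s whose messages belong to $\mathcal V_{k,i}$ are known, and the others have mean zero by (d). Using (19) at time $i+1$, we obtain

$$
\mathbb E[\hat w_i\mid\mathcal G]\approx\frac1\Omega(I+T_k)(\hat\theta_{k,i}+\bar\phi_{k,i})\approx\frac1\Omega(\bar\phi_{k,i}+\bar y_{k,i+1}). \tag{36}
$$

By orthogonality and (20), the last vector has mean-square norm

$$
\Omega^{-2}(1+q_k^2)\Big(\Theta_{k,i}+\sum_{\ell\ne k}E_{\ell,\,i+1-d_{k\ell}}\Big).
$$

Moreover, $w_i^\star-\hat w_i=H^{-1}\sum_\ell(\theta_{\ell,i}-\hat\theta_{\ell,i})$. The Kalman errors are centered and independent of all the $Z_\ell$ and of the shared randomness. Pythagoras' identity, (34) and (35) therefore give

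$$
\mathbb E\big\|w_i^\star-\mathbb E[w_i^\star\mid\mathcal G]\big\|^2=\frac1{\Omega^2}\left[\frac{\sum_\ell P_{\ell,i}}{1-\chi}+(1+q_k^2)\sum_{\ell\ne k}\big(e_{\ell,i}^\star-E_{\ell,\,i+1-d_{k\ell}}\big)\right]+o(1). \tag{37}
$$

No estimate based on $\mathcal G$ has a smaller error. Inserting (32) proves the lower bound.

*Step 4: Attainment.* Now let the strategy be (12)–(15). We show by induction on $j\le i$ that

$$
y_{k,j}\approx\bar y_{k,j},\qquad\mathbb E\|r_{k,j}^+\|^2=N_{k,j}+o(1).
$$

The input to the quantizer at time $j$ is $r=T_k\phi_{k,j-1}+(I+T_k)\hat\theta_{k,j}-y_{k,j-1}$. It has bounded moments and is independent of the current codebook. By (19) and the induction hypothesis, $r\approx r_{k,j}$. The output $\mathcal C(r)$ is determined by $\mathcal V_{k,j}^-$. Using (11), the induction hypothesis and (21) in turn,

$$
\begin{aligned}
\mathbb E\|r_{k,j}^+\|^2+\mathbb E\|\xi_{k,j}-\mathcal C(r)\|^2&=\mathbb E\|r_{k,j}-\mathcal C(r)\|^2\\
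&\le(1-p_{k,j})\,\mathbb E\|r_{k,j}\|^2+o(1)\\
&=(1-p_{k,j})(N_{k,j-1}+\mathbb Ea_{k,j})+o(1)\\
&\le N_{k,j}+o(1)\ \le\ \mathbb E\|r_{k,j}^+\|^2+o(1).
\end{aligned}
$$

Hence $\mathcal C(r)\approx\xi_{k,j}$ and every inequality is tight up to $o(1)$. This completes the induction.

By (20), tightness also gives $A_{k,j}-E_{k,j}=(1-p_{k,j})(A_{k,j}-E_{k,j-1})+o(1)$, so $E_{k,j}\to e_{k,j}$. By (36), the estimate (15) satisfies $w_{k,i}\approx\mathbb E[w_i^\star\mid\mathcal G]$. Thus (37) yields (24). ∎

## Appendix C: Proof of Theorem 2

Since $\alpha_{k,i}\to\Delta_k^2$, we have $e_{k,i}^\star-e_{k,i-1}^\star\to f_k$. By (22) and (23), for large $i$ the lags $z_{k,i}=e_{k,i}^\star-e_{k,i}$ obey

$$
z_{k,i}=(1-p_k)(z_{k,i-1}+f_k)+p_kq_k^2\sum_{\ell\ne k}(z_{\ell,\,i-d_{k\ell}}+d_{k\ell}f_\ell)+\epsilon_{k,i},
$$

where $\epsilon_{k,i}\to0$. By (10) and $p_k>0$, the homogeneous part contracts in the norm $\max_k|\cdot|/h_k$. Hence $z_{k,i}$ has a limit $z_k$.

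Put $X_k=\sum_{\ell\ne k}(z_\ell+d_{k\ell}f_\ell)$. The limit satisfies $z_k=f_k/(4^{R_k}-1)+q_k^2X_k$, and so

$$
(1+q_k^2)X_k=L_k+\sum_\ell q_\ell^2X_\ell.
$$

Multiplying by $\chi_k$ and summing over $k$ gives $\sum_\ell q_\ell^2X_\ell=\sum_\ell\chi_\ell L_\ell/(1-\chi)$. The last sum in (24) tends to $X_k-\sum_{\ell\ne k}f_\ell$, which proves (26).

In the symmetric case,

$$
f=\frac{\Delta^2}{1-\chi},\qquad1-\chi=\frac\gamma{1+q^2},\qquad(K-1)(1+q^2)=K-\gamma,
$$

and the average of $L_k$ is $(K-1)f\,\big(\bar d+1/(4^R-1)\big)$. Substitution gives (3). The value of $\Delta_\star^2$ follows from (35). ∎

## Appendix D: Proof of Theorem 3

*Step 1: Parameters.* Let $n'=n-K+1$, $h=(\nu+\delta)/(2n')$, $\omega=(K-1)h$ and $\Omega=Kh$. Equation (4) gives $n'(n-1)=(K-1)(\kappa+1)^2/(4\kappa)$. With $\Gamma=h^2/(n-1)$, we therefore have $\nu+\delta=2n'h$ and $\nu\delta=(K-1)n'\Gamma$. Expanding the products gives

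$$
\begin{aligned}
(\omega+\nu)(\omega+\delta)&=\Gamma(K-1)n(2n-K),\\
(h-\nu)(\delta-h)&=\Gamma(n-K)(2n-K)>0,\\
(h-\nu)(\omega+\delta)+(h-\delta)(\omega+\nu)&=-2\Gamma(K-2)n(n-K).
\end{aligned}
$$

Set

$$
t_+=\frac{h-\nu}{\omega+\nu}>0,\qquad t_-=\frac{h-\delta}{\omega+\delta}<0,\qquad q^2=-t_+t_-,\qquad c=\frac{(K-2)q^2}{1+q^2}.
$$

The three identities yield

$$
\gamma:=1-(K-1)q^2=\frac Kn,\qquad t_++t_-=-\frac{2c}{1+c}. \tag{38}
$$

*Step 2: Lower bounds.* Let every $\pi_k$ be the law on $\{\nu,\delta\}$ under which $(h-t)/(\omega+t)$ has mean zero. Then $h_k=h$ solves (8), and $q_k=q$. Take $\Delta_k=\sigma_k=0$ and $P_{k,0}=1/4$. The resulting costs belong to the class of Sec. VI with probability tending to one.

In that class $\|w^\star\|\le1/\nu$, so all estimates may be projected onto this ball. The exceptional event then contributes $o(1)$ to the mean-square error. Hence the network average of (24) is a lower bound on the minimax error. For a random schedule, we apply this to each realization.

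Let $S_{k,j}$ be the bracket in (23) at time $j$, minus $e_{k,j-1}$, and let $S_j=\sum_kS_{k,j}$. Then $S_{k,1}=(1+q^2)/4$ and

$$
S_{k,j+1}=(1-p_{k,j})S_{k,j}+q^2\sum_{\ell\ne k}p_{\ell,j}S_{\ell,j}. \tag{39}
$$

Since $S_{i+1}=\gamma\sum_\ell(e_{\ell,i}^\star-e_{\ell,i})$, the network average of (24) is a fixed positive multiple of $S_{i+1}$.

For (b), we have $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and (39) gives $S_{i+1}=(1-p\gamma)^iS_1=\varrho(R)^iS_1$.

For (a), define on the positive orthant

$$
\Phi(s)=\frac1{1+q^2}\Big[\frac{q^2K^2}\gamma\ln\sum_ks_k+\sum_k\ln s_k\Big].
$$

Let $\mathsf v_k$ have entry $-1$ in position $k$ and $q^2$ elsewhere. Its entries sum to $-\gamma$. Since $\sum_\ell1/s_\ell\ge K^2/\sum_\ell s_\ell$, we have $\nabla\Phi(s)^{\mathsf T}\mathsf v_k\ge-1/s_k$.

One step of (39) follows the segment $s+t\sum_kp_ks_k\mathsf v_k$, $0\le t\le1$. On this segment the $k$-th coordinate is at least $(1-tp_k)s_k$. The step therefore lowers $\Phi$ by at most

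$$
\sum_k\int_0^1\frac{p_k\,dt}{1-tp_k}=\ln4\sum_kR_{k,j}.
$$

By concavity of the logarithm and (38), $\Phi(s)\le n\ln\sum_ks_k-K\ln K/(1+q^2)$, with equality at the initial point. Thus $S_{i+1}\ge4^{-B/n}S_1$.

*Step 3: Upper bounds.* Run (12)–(15), replacing the linear solves by the proximal map

$$
\phi\mapsto\arg\min_w\Big\{J_k(w)+\frac\omega2\|w\|^2-\phi^{\mathsf T}w\Big\}.
$$

A fixed point is $y_k^\star=hw^\star-\nabla J_k(w^\star)$. Write $\tilde y_k=y_k-y_k^\star$ and $\tilde\phi_k=\sum_{\ell\ne k}\tilde y_\ell$, and define

$$
V=\sum_k\|\tilde y_k\|^2+c\,\Big\|\sum_k\tilde y_k\Big\|^2.
$$

Let $\tilde w=\psi_k-w^\star$ and $\tilde g=\nabla J_k(\psi_k)-\nabla J_k(w^\star)$. Then $\tilde\phi_k=\omega\tilde w+\tilde g$, and an unquantized update would replace $\tilde y_k$ by $z=h\tilde w-\tilde g$. Smoothness and strong convexity give $(\nu\tilde w-\tilde g)^{\mathsf T}(\delta\tilde w-\tilde g)\le0$. The two factors are positive multiples of $z-t_+\tilde\phi_k$ and $z-t_-\tilde\phi_k$. By (38),

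$$
(1+c)\|z\|^2+2c\,z^{\mathsf T}\tilde\phi_k\le(1+c)q^2\|\tilde\phi_k\|^2.
$$

Let $V_k$ be the value of $V$ after this replacement. Since $(1+c)q^2+c=1-\gamma$,

$$
V_k\le\sum_{\ell\ne k}\|\tilde y_\ell\|^2+(1-\gamma)\|\tilde\phi_k\|^2.
$$

Now use $\sum_k\|\tilde\phi_k\|^2=\sum_k\|\tilde y_k\|^2+(K-2)\|\sum_k\tilde y_k\|^2$ and $(1-\gamma)(K-2)=(K-\gamma)c$. These give

$$
\sum_kV_k\le(K-\gamma)V. \tag{40}
$$

Over a fixed horizon, the iterates are bounded uniformly in $M$ and in the costs. By (11), a quantized update of agent $k$ therefore produces an expected value of at most $V+p(V_k-V)+o(1)$.

For (a), let one uniformly chosen agent speak at each iteration, at rate $B/i$. By (40), each iteration multiplies $\mathbb EV$ by at most $1-(1-4^{-B/i})/n$, up to an additive $o(1)$. The $i$-th power of this factor tends to $4^{-B/n}$ as $i\to\infty$.

For (b), $c=0$ and $V$ is separable. Both agents can then update together, and (40) gives the factor $1-p\gamma=\varrho(R)$.

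In both cases $\|w_{k,i}-w^\star\|^2\le KV/(\omega+\nu)^2$, and the initial value of $V$ is bounded in terms of $K,\nu,\delta$. This completes the proof. ∎
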